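\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\est}{\hat{\Psi}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Worst-case coverage of cheap bootstrap confidence intervals with applications to cross-validated causal estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap samples drawn with replacement contain ties, and an estimator tuned by cross-validation can respond to them by turning into a different estimator. Simulations have shown that the cheap bootstrap confidence interval then loses coverage, and loses more as replications are added. We determine how much can be lost. Assuming only that the estimate and its replicates are jointly asymptotically normal around the target, we find the exact worst-case coverage for every number of replications. At the 95\% level it is 92.6\% for one replication and tends to 80.2\% as the number grows. The limiting bound also holds without normality when the bagged estimator is asymptotically linear, subject to a moment condition. An explicit larger multiplier restores the nominal level. We apply the results to doubly robust estimators with an arbitrary propensity score learner, and show that the worst cases can be produced by cross-validated nearest neighbours.
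\end{abstract}

{\it Keywords:} bagging; bootstrap; causal inference; cross-validation; subsampling.

\section{Introduction}

Bootstrap inference rests on the premise that an estimator treats a resample as it treats the data. Under this premise, the cheap bootstrap of \citet{lam} gives asymptotically exact confidence intervals from any fixed number of replications. \citet{source} pointed out that cross-validation undermines the premise, since copies of one observation can end up on both sides of a split. They proved that a version of the interval based on subsampling is exact for asymptotically linear estimators. In their simulations with cross-validated nuisance parameters, Lam's interval undercovered, and increasingly so with more replications. In this article, we ask how far its coverage can fall.

To see what is at stake, consider a trial with equal allocation and no treatment effect. We use a doubly robust estimator whose outcome model adjusts for baseline covariates only. The propensity score is estimated by a weighted average of a smooth learner and the one-nearest-neighbour rule, with the weight chosen by 10-fold cross-validation. We show below that the nearest-neighbour rule receives limiting weight 0 on the original data and 0.59 on a bootstrap sample. The spread of the replicates is then only 63\% of the true standard error, and the usual 95\% interval based on the bootstrap standard error has limiting coverage 78.1\%. Yet with many replications, the cheap bootstrap interval has coverage 92.8\%. This is an instance of a general phenomenon. Ties can push the coverage of the first interval arbitrarily close to zero, while the second has a floor.

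It is well known that ties can make the bootstrap inconsistent \citep{bgz,abadie} and distort cross-validation \citep{silverman,et,binder}. Existing remedies change the resampling scheme or the way the nuisance parameters are refitted \citep{coyle,tang,source,li}. The closest general theory is that of \citet{tang}, who prove bootstrap consistency for estimators based on machine learning. They require the influence function estimated from the bootstrap sample to converge to the original one, which fails in the example above. The guarantees for the cheap bootstrap in \citet{lam} and \citet{he} also concern settings where the bootstrap is consistent. We are not aware of an earlier sharp coverage bound that allows ties to change the influence function.

Our bound has two sources. First, a bootstrap sample omits a fraction \(e^{-1}\) of the observations. Whatever the algorithm does with the rest, the variance between its replicates is at least \(1/(e-1)\) times the sampling variance of their conditional mean, the bagged estimator. In expectation this is a case of a classical variance inequality \citep{hoeffding,es,madiman}. Second, the cheap bootstrap measures the distance of the replicates from the original estimate, so it widens whenever the original and bagged estimates disagree. We solve the resulting extremal problem for each number of replications.

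Section~\ref{sec:main} gives the bounds and a corrected interval. Section~\ref{sec:app} treats doubly robust estimation and shows that the bounds are sharp. Numerical values are collected in Section~\ref{sec:num}.

\section{Coverage of the cheap bootstrap under ties}
\label{sec:main}

Let \(\mathcal D_n=(O_1,\dots,O_n)\) be an i.i.d.\ sample from \(P\), and let \(\Psi(P)\) be a real parameter. An estimator is a measurable rule that maps a dataset, possibly with ties, and an independent random seed to a number. We write \(\est\) for its value on \(\mathcal D_n\). Its values on \(B\) independent bootstrap samples of size \(n\), each with a fresh seed, are \(\hat\Psi^*_1,\dots,\hat\Psi^*_B\). The drawn indices and the seed of a replicate are its \emph{resampling variables}, and \(\E_*\) denotes expectation over them given the data. We let \(N_i\) be the number of times that observation \(i\) is drawn. For a multiplier \(q\), define
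\[
\mathcal I_{n,B}(q)=[\est-qS,\ \est+qS],\qquad
S^2=\frac1B\sum_{b=1}^B(\hat\Psi^*_b-\est)^2 .
\]
The cheap bootstrap interval uses the Student quantile \(q=t_{B,1-\alpha/2}\). Put
\[
T_{n,0}=\sqrt n\{\est-\Psi(P)\},\qquad T_{n,b}=\sqrt n\{\hat\Psi^*_b-\Psi(P)\},\quad b\geq1 .
\]

\paragraph{Condition N.} For every \(B\), the vector \((T_{n,0},\dots,T_{n,B})\) converges in distribution to a centred normal vector \((T_0,\dots,T_B)\) with \(\Var(T_0)>0\).

\medskip
No relation is assumed between the behaviour of the estimator with and without ties. Since the replicates are exchangeable, the limit can be written as
\begin{equation}
T_b=G+\sigma_*Z_b,\qquad b\geq1, \label{eq:rep}
\end{equation}
where \(G\) is the \(L^2\) limit of \(B^{-1}\sum_{b=1}^BT_b\), and the \(Z_b\) are i.i.d.\ standard normal and independent of \((T_0,G)\). A consistent bootstrap has \(G=T_0\) and \(\sigma_*^2=\Var(T_0)\). In the following special case, ties replace one influence function by another.

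\paragraph{Condition L.} There are centred \(\phi,\phi^*\in L^2(P)\), with \(\phi\neq0\), such that
\[
T_{n,0}=\frac1{\sqrt n}\sum_{i=1}^n\phi(O_i)+o_P(1),\qquad
T_{n,1}=\frac1{\sqrt n}\sum_{i=1}^nN_i\phi^*(O_i)+o_P(1).
\]

By the bootstrap central limit theorem for a mean \citep{bf}, Condition L implies Condition N. The pair \((T_0,G)\) then has the covariance matrix of \((\phi(O),\phi^*(O))\), and \(\sigma_*^2=\Var(G)\).

With \(Z_0,\dots,Z_B\) i.i.d.\ standard normal, define
\begin{equation}
C_B(q,r,c)=P\Big(Z_0^2\leq\frac{q^2}{B}\sum_{b=1}^B\{crZ_b-(1-c)Z_0\}^2\Big),
\qquad C_B(q,r)=\inf_{0<c<1}C_B(q,r,c). \label{eq:C}
\end{equation}
Throughout, \(r_0=(e-1)^{-1/2}\), \(\Phi\) is the standard normal distribution function, and \(t_B\) is a Student variable with \(B\) degrees of freedom.

\begin{theorem}
\label{thm:main}
Let \(q>1\) and \(B\geq1\). Under Condition N,
\[
\lim_{n\to\infty}P\{\Psi(P)\in\mathcal I_{n,B}(q)\}\geq C_B(q,r_0).
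\]
Under Condition L, the limit is at least \(C_B(q,1)\). Neither bound can be improved, for any \(q\) or \(B\). Moreover, for \(r>0\),
\begin{align}
C_B(q,r)&\geq P\Big(t_B^2\leq\frac{q^2-1}{r^{-2}+B^{-1}}\Big), \label{eq:student}\\
C_1(q,r)&=\frac12+\frac1\pi\arctan\frac{\sqrt{(1+r^2)(q^2-1)}-q}{r}, \label{eq:one}\\
\lim_{B\to\infty}C_B(q_B,r)&=2\Phi\big(r\sqrt{q^2-1}\big)-1\qquad\text{if }q_B\to q. \label{eq:inf}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The least favourable response to ties is thus to ignore the multiplicities and shrink the estimation error by a constant factor \(c\). For large \(B\), the worst factor is \(c=1-q^{-2}\).

The theorem also gives a repair that needs no change to the estimator or to its cross-validation scheme. By \eqref{eq:student}, the multiplier
\begin{equation}
\tilde q_B=\sqrt{1+(e-1+B^{-1})\,t_{B,1-\alpha/2}^2} \label{eq:fix}
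\end{equation}
yields limiting coverage at least \(1-\alpha\) under Condition N, for every \(B\geq1\). Under Condition L, one may replace \(e-1\) by 1. By \eqref{eq:inf}, no sequence of multipliers with a smaller limit as \(B\to\infty\) has the same guarantee. For comparison, the cheap subsampling interval of \citet{source} needs no repair: if Condition N holds for subsamples of size \(m\) with \(m/n\to\eta\in(0,1)\), its limiting coverage is at least \(1-\alpha\) (Appendix~\ref{app:main}).

Condition N can fail when cross-validation selects different learners in different replicates. Our next result shows that the limiting bound survives. Apart from integrability, it asks only that the bagged estimator be asymptotically linear, and it assumes nothing about \(\est\). We state it for triangular arrays so that it can be used conditionally on covariates.

\begin{theorem}
\label{thm:bag}
Let \(O_1,\dots,O_n\) be independent, with distributions that may depend on \(i\) and \(n\). Suppose that \(T_{n,1}=\tilde T_n+o_P(1)\), where \(\tilde T_n\) depends only on the resampling variables and the observations drawn, and that
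\[
\E_*\tilde T_n=\frac1{\sqrt n}\sum_{i=1}^n\phi_{n,i}(O_i)+o_P(1),\qquad \E\phi_{n,i}(O_i)=0 .
\]
Assume that the families \(\{\tilde T_n^2\}\) and \(\{\phi_{n,i}(O_i)^2\}\) are uniformly integrable, and that \(v_n=n^{-1}\sum_i\E\phi_{n,i}(O_i)^2\) has a positive lower limit. If \(q_B\to q>1\), then
\begin{equation}
\liminf_{B\to\infty}\ \liminf_{n\to\infty}\ P\{\Psi(P)\in\mathcal I_{n,B}(q_B)\}
\geq2\Phi\Big(\sqrt{\frac{q^2-1}{e-1}}\Big)-1 . \label{eq:floor}
\end{equation}
This bound is attained.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bag}.
\end{proof}

\section{Application to doubly robust estimation}
\label{sec:app}

Let \(O=(W,A,Y)\), where the covariates \(W\in\mathbb R^d\) have a Lebesgue density, the treatment \(A\) is binary and the outcome \(Y\) is bounded. We assume that \(g(w)=P(A=1\mid W=w)\) is continuous with values in \([g_0,1-g_0]\), where \(g_0>0\). To isolate the effect of the propensity score learner, we assume a correct working model
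\[
Y=\beta^\top x(A,W)+\varepsilon,\qquad \E[\varepsilon\mid A,W]=0,\qquad \E\varepsilon^2>0,
\]
where \(x\) is a known bounded vector function and \(\E[xx^\top]\) is invertible. Write \(\Delta(w)=x(1,w)-x(0,w)\). The target is the average treatment effect \(\Psi(P)=\E[\beta^\top\Delta(W)]\).

Let \(\Pn\) denote the average over the rows of the dataset at hand, and let \(\hat\beta\) be the least squares estimate. A learner is any measurable rule that produces a function \(\hat g\) with values in \([0,1]\) from the covariates, the treatments and the seed. The augmented inverse probability weighted estimator \citep{robins} is
\begin{equation}
\hat\Psi=\Pn\big[\hat\beta^\top\Delta+\hat H\,(Y-\hat\beta^\top x)\big],\qquad
\hat H=\frac{A}{\hat g(W)\vee g_0}-\frac{1-A}{\{1-\hat g(W)\}\vee g_0}. \label{eq:aipw}
\end{equation}

For two learners we can describe the effect of ties exactly. Let \(\hat g_k(w)\) be the mean treatment among the \(k\) training rows nearest to \(w\), counting copies as separate rows. Let \(K=K_n\to\infty\) with \(K/n\to0\).
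\begin{itemize}
\item The \emph{discrete} learner chooses among \(\hat g_1,\dots,\hat g_K\).
\item The \emph{stacked} learner chooses among \(\theta\hat g_1+(1-\theta)\hat g_K\), \(0\leq\theta\leq1\).
\end{itemize}
Both minimise the cross-validated Brier score and then refit on all rows. The number \(V\geq2\) of folds is fixed, and the rows are split evenly among the folds without regard to ties. Define
\begin{align*}
H_\theta&=\frac{A}{\theta+(1-\theta)g(W)}-\frac{1-A}{\theta+(1-\theta)\{1-g(W)\}},\\
\omega_\theta&=H_\theta+\E[\Delta-H_\theta x]^\top\E[xx^\top]^{-1}x,
\qquad \phi_\theta=\beta^\top\Delta-\Psi(P)+\omega_\theta\,\varepsilon .
\end{align*}
Since \(\E[H_0x]=\E\Delta\), we have \(\omega_0=H_0\), and \(\phi_0\) is the nonparametric efficient influence function.

\begin{theorem}
\label{thm:app}
Consider the estimator \eqref{eq:aipw} under the assumptions of this section.
\begin{enumerate}
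\item[(i)] Suppose that the conditional effect \(\beta^\top\Delta(W)\) is constant and \(\Var(Y\mid A,W)\) is bounded away from zero. Then \eqref{eq:floor} holds for every learner.
\item[(ii)] For the discrete and stacked learners, Condition L holds with \(\phi=\phi_0\) and \(\phi^*=\phi_\theta\), where
\[
\theta=\begin{cases}
0&\text{for the discrete learner with }V\leq3,\\
1&\text{for the discrete learner with }V\geq4,\\
1-e^{-(1-1/V)}&\text{for the stacked learner.}
\end{cases}
\]
\item[(iii)] Let \(0<c<1\). Let \(W\sim\mathrm{Unif}(-1,1)\), \(A\sim\mathrm{Bern}(c)\) and a uniform random sign \(R\) be independent. Put \(Y=AR\) and \(x(a,w)=w\), and use the discrete learner with \(V\geq4\). Then the limiting coverage of \(\mathcal I_{n,B}(q)\) is \(C_B(q,1,c)\). If the final average in \eqref{eq:aipw} is instead taken over distinct rows, then Condition N and the assumptions of Theorem~\ref{thm:bag} hold, and the limiting coverage is \(C_B(q,r_0,c)\).
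\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:app}.
\end{proof}

Part (i) covers random forests and super learners, however unstable their tuning. In particular, it bounds the type I error when there is no treatment effect. By part (ii), the cheap bootstrap is asymptotically exact for the discrete learner with two or three folds. The change at four folds has a simple source. The Brier score of the one-nearest-neighbour rule is asymptotically twice the optimal one \citep{cover}, but the rule makes no error on a row that has a copy in the training set. It therefore beats the true propensity score when more than half of the validation rows have such a copy, that is, when \(1-1/V>\log2\). The proof shows that no other \(k\) changes this threshold. \citet[p.~51]{silverman} describes a related threshold for ties in kernel density estimation.

\section{Numerical illustration}
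\label{sec:num}

All values in this section are evaluations of the limiting formulas. At the 95\% level, \eqref{eq:one} gives a worst-case coverage with \(B=1\) of 92.6\% under Condition N and 94.0\% under Condition L. Table~\ref{tab} shows that both are lower for large \(B\). This is the direction of the trend observed by \citet{source}.

\begin{table}[htbp]
\centering
\caption{Worst-case coverage of the cheap bootstrap interval, and the smallest multiplier that restores the nominal level, as \(B\to\infty\).}
\label{tab}
\begin{tabular}{cccccc}
\toprule
&\multicolumn{2}{c}{Worst-case coverage (\%)}&\multicolumn{3}{c}{Multiplier}\\
Level (\%)&Condition L&Condition N&Usual&Condition L&Condition N\\
\midrule
90&80.8&68.1&1.645&1.925&2.377\\
95&90.8&80.2&1.960&2.200&2.757\\
99&98.2&93.0&2.576&2.763&3.521\\
\bottomrule
\end{tabular}
\end{table}

In the trial of the introduction, \(g=1/2\) and \(x\) does not depend on the treatment, so \(\phi_\theta=\phi_0/(1+\theta)\). With \(z=\Phi^{-1}(0.975)\) and \(B\to\infty\), the cheap bootstrap interval for the stacked learner has coverage
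\[
2\Phi\Big(\frac{z}{\sqrt{(1+\theta)^2-z^2\theta^2}}\Big)-1 .
\]
For \(V=2,5,10\) this is 90.9\%, 92.2\% and 92.8\%, so two-fold stacking nearly attains the worst case under Condition L. The interval based on the standard deviation of the replicates has coverage \(2\Phi\{z/(1+\theta)\}-1\), which is 84.0\%, 79.4\% and 78.1\%. In the first example of Theorem~\ref{thm:app}(iii), its coverage is \(2\Phi(cz)-1\), which tends to zero with \(c\).

\section{Discussion}

We determined the worst-case coverage of the cheap bootstrap interval for estimators that react to ties. The loss is limited, and the multiplier \eqref{eq:fix} removes it. At the 95\% level and with many replications, this protection widens the interval by 41\%. Cheap subsampling is valid under the corresponding condition without any enlargement, which gives a quantitative reason to prefer it. The corrected multiplier is useful when replicates drawn with replacement have already been computed, or when the software offers no other scheme.

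Some assumption on the centring of the replicates is needed. If \(T_{n,0}\) is asymptotically standard normal and the estimator returns \(\Psi(P)+0.78/\sqrt n\) on every dataset with ties, then the interval with \(q=1.96\) has coverage 75.3\%. We have not determined the worst case over estimators with such biased replicates. Nor have we verified our conditions when the outcome regression is also learned by a forest, as in the simulations of \citet{source}. Finally, the results are pointwise in \(P\) and asymptotic.

\appendix

\section{Proof of Theorem 1}
\label{app:main}

\paragraph{The variance inequality.}
Let \(\mathcal S\) be the set of indices drawn. Let \(F\) be a square-integrable function of the resampling variables and \((O_i)_{i\in\mathcal S}\). For fixed resampling variables, write its Hoeffding decomposition as \(F=\sum_{J\subset\{1,\dots,n\}}F_J\). Here \(F_J\) depends on the data only through \((O_i)_{i\in J}\) and integrates to zero in each of these arguments, so the terms are orthogonal. The Hoeffding decomposition of \(\E_*F\) is \(\sum_J\E_*F_J\). Since \(F_J=0\) unless \(J\subset\mathcal S\), the Cauchy--Schwarz inequality gives
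\begin{equation}
\E(\E_*F_J)^2\leq P(J\subset\mathcal S)\,\E F_J^2 . \label{eq:drop}
\end{equation}
Summing over nonempty \(J\) yields \(\Var(\E_*F)\leq p_n\Var(F)\), where \(p_n=P(1\in\mathcal S)\to p=1-e^{-1}\). This is the argument of \citet{madiman}.

Take \(F=f(T_{n,1})\), where \(f\) truncates at \(\pm M\). Then \(\Cov\{f(T_{n,1}),f(T_{n,2})\}\leq p_n\Var f(T_{n,1})\). Letting \(n\to\infty\) and then \(M\to\infty\), and using \eqref{eq:rep}, we obtain
\begin{equation}
\Var(G)\leq p\,\{\Var(G)+\sigma_*^2\}. \label{eq:var}
\end{equation}
Hence \(\sigma_*^2\geq r^2\Var(G)\) with \(r=r_0\). Under Condition L, the same holds with \(r=1\).

\paragraph{Reduction to two eigenvalues.}
If \(\sigma_*=0\), then \(G=0\) and \(\sqrt nS-|T_{n,0}|\to0\) in probability, so the coverage tends to one because \(q>1\). Assume that \(\sigma_*>0\), and put
\[
s^2=\Var(T_0),\qquad\gamma^2=\Var(G),\qquad su=\Cov(T_0,G),\qquad\kappa=q^2\sigma_*^2/B,
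\]
with \(s>0\) and \(|u|\leq\gamma\). Let \(\bar T=B^{-1}\sum_{b=1}^BT_b\). The variable \(T_{n,0}^2-q^2nS^2\) converges in distribution to
\[
T_0^2-q^2(\bar T-T_0)^2-\kappa\sum_{b=1}^B(Z_b-\bar Z)^2 .
\]
The last sum is chi-squared with \(B-1\) degrees of freedom and independent of \((T_0,\bar T)\). Let \(\Sigma\) be the covariance matrix of \((T_0,\bar T-T_0)\), and let \(\mu_+\) and \(-\mu_-\) be the eigenvalues of \(\operatorname{diag}(1,-q^2)\Sigma\). The trace and determinant give
\begin{equation}
\mu_+-\mu_-=s^2-\kappa-q^2(s^2-2su+\gamma^2),\qquad
\mu_+\mu_-=\kappa s^2+q^2s^2(\gamma^2-u^2), \label{eq:trace}
\end{equation}
and we label the eigenvalues so that \(\mu_+,\mu_->0\). The limit has no atom at zero, so the coverage converges to
\begin{equation}
P\Big(\mu_+Z_0^2\leq\mu_-Z_1^2+\kappa\sum_{b=2}^BZ_b^2\Big). \label{eq:cov}
\end{equation}
This probability decreases in \(\mu_+\) and increases in \(\mu_-\). By \eqref{eq:trace}, the characteristic polynomial can be written as
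\begin{equation}
\chi(y)=(y-\mu_+)(y+\mu_-)=q^2(y-su)^2-(s^2-y)\{\kappa+q^2\gamma^2-(q^2-1)y\}. \label{eq:chi}
\end{equation}
Since \(\chi(s^2)\geq0\) and \(\mu_+\mu_-\geq\kappa s^2\), we have
\begin{equation}
\mu_+\leq s^2,\qquad\mu_-\geq\kappa s^2/\mu_+\geq\kappa. \label{eq:basic}
\end{equation}

\paragraph{The extremal problem.}
Rescale all limiting variables so that \(\sigma_*=r\). Then \(|u|\leq\gamma\leq1\) and \(\kappa=q^2r^2/B\). We compare with the configurations in which \(\gamma=u=1\) and \(s=a\geq1\). These have \(T_0=aG\) and coverage \(C_B(q,r,1/a)\). Denote their polynomials and eigenvalues by \(\chi_a\) and \(\mu_\pm(a)\). It suffices to find \(a\geq1\) with \(\mu_+(a)\geq\mu_+\) and \(\mu_-(a)\leq\mu_-\). The value \(a=1\) is allowed because \(C_B(q,r,c)\) is continuous at \(c=1\).

If \(\mu_+\leq1\), take \(a=1\), for which \(\mu_+(1)=1\) and \(\mu_-(1)=\kappa\).

Suppose that \(\mu_+>1\), so that \(s>1\). Put \(L=\kappa+q^2-(q^2-1)\mu_+\). From \(\chi(\mu_+)=0\), \(\mu_+\leq s^2\) and \(\gamma\leq1\) we get
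\begin{equation}
q^2(\mu_+-su)^2\leq(s^2-\mu_+)L. \label{eq:L}
\end{equation}
If \(\mu_+=s^2\), this would force \(u=s>1\). Hence \(\mu_+<s^2\) and \(L\geq0\). Take \(a=\min(s,\mu_+)\). We claim that
\[
\chi_a(\mu_+)=q^2(\mu_+-a)^2-(a^2-\mu_+)L\leq0 .
\]
If \(a=s\), this follows from \eqref{eq:L} and \(0\leq\mu_+-s\leq\mu_+-su\). If \(a=\mu_+\), the expression equals \(-(\mu_+^2-\mu_+)L\). Therefore \(\mu_+(a)\geq\mu_+\), and
\[
\mu_-(a)=\kappa a^2/\mu_+(a)\leq\kappa s^2/\mu_+\leq\mu_- .
\]
This proves both lower bounds. They are sharp by Theorem~\ref{thm:app}(iii), whose proof does not use their sharpness.

\paragraph{The explicit formulas.}
In both cases above, \(\mu_+\leq(\kappa+q^2)/(q^2-1)\). By \eqref{eq:basic}, the probability \eqref{eq:cov} is at least \(P(t_B^2\leq B\kappa/\mu_+)\). Applying this to the comparison configurations gives \eqref{eq:student}.

For \(B=1\), the probability \eqref{eq:cov} equals
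\[
\frac2\pi\arctan\sqrt{\frac{\mu_-}{\mu_+}}=\frac12+\frac1\pi\arctan\frac{\mu_--\mu_+}{2\sqrt{\mu_+\mu_-}} .
\]
In a comparison configuration, the last fraction is \(\{q^2(1+r^2)/a+(q^2-1)a-2q^2\}/(2qr)\). It is minimised at \(a^2=q^2(1+r^2)/(q^2-1)>1\), which gives \eqref{eq:one}.

The lower limit in \eqref{eq:inf} follows from \eqref{eq:student}. For the upper limit, take \(c=1-q^{-2}\) in \eqref{eq:C}. By the law of large numbers, the event tends to \(Z_0^2\leq q^2\{c^2r^2+(1-c)^2Z_0^2\}\), that is, \(Z_0^2\leq r^2(q^2-1)\). \qed

\paragraph{The comparison with subsampling.}
For subsamples, \eqref{eq:var} holds with \(p=\eta\). A subsample is itself an i.i.d.\ sample, so \(\Var(T_1)=s^2/\eta\), and hence \(\sigma_*^2\geq s^2(1-\eta)/\eta\). The cheap subsampling multiplier converges to \(q=t_{B,1-\alpha/2}\sqrt{\eta/(1-\eta)}\). Neither \eqref{eq:cov} nor \eqref{eq:basic} uses \(q>1\). They show that the limiting coverage is at least \(P(t_B^2\leq q^2\sigma_*^2/s^2)\geq1-\alpha\).

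\section{Proof of Theorem 2}
\label{app:bag}

We need a version of \eqref{eq:var} that holds conditionally on the data. \citet{efron} bounds the bootstrap variance from below by projecting a replicate on the counts \(N_i\). We project on the inclusion indicators \(\delta_i=1\{N_i>0\}\) instead, because the dependence of the estimator on the positive counts is arbitrary.

Write \(T=\tilde T_n\), \(p=p_n\) and \(\xi_i=n^{-1/2}\phi_{n,i}(O_i)\). Uniform integrability gives \(\E\xi_i^2\leq C/n\) and \(\sum_i\xi_i^2-v_n=o_P(1)\). It also gives Lindeberg's condition, so \(v_n^{-1/2}\sum_i\xi_i\) is asymptotically standard normal. This variable has unit second moment, so its square is uniformly integrable. The same is true of \((\E_*T)^2\) by Jensen's inequality. Consequently \(R=\E_*T-\sum_i\xi_i\) tends to zero in \(L^2\).

Multinomial counts are negatively associated \citep{joag}, so \(P(J\subset\mathcal S)\leq p^{|J|}\). Also \(p\leq3/4\) for \(n\geq2\). Let \(T_J\) and \(R_J\) be the Hoeffding components of \(T\) and \(R\). For \(|J|\geq2\) we have \(R_J=\E_*T_J\), so \eqref{eq:drop} gives, for every \(\ell\geq1\),
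\[
\sum_J|J|\,\E R_J^2\leq\ell\,\E R^2+\max_{j>\ell}(jp^j)\,\E T^2 .
\]
Letting \(n\to\infty\) and then \(\ell\to\infty\) shows that the left-hand side tends to zero.

Put \(U=\sum_i\xi_i(\delta_i-p)\) and \(D_{J,i}=\E_*[T_J(\delta_i-p)]\). If \(i\in J\), then \(T_J\delta_i=T_J\), and so \(D_{J,i}=(1-p)\E_*T_J\). Therefore
\begin{equation}
\E_*[TU]=(1-p)\sum_i\xi_i^2+(1-p)\sum_i\xi_i\sum_{J\ni i}R_J+\sum_i\sum_{J\not\ni i}\xi_iD_{J,i}. \label{eq:three}
\end{equation}
By the Cauchy--Schwarz inequality, the second term has \(L^1\) norm at most \((v_n\sum_J|J|\,\E R_J^2)^{1/2}\), which tends to zero.

For the third term, note that \(\Cov(\delta_1,\delta_2)=(1-2/n)^n-(1-1/n)^{2n}\) is nonpositive and tends to zero. The covariance matrix of \((\delta_i)\) thus has largest eigenvalue \(\Lambda_n=p(1-p)+o(1)\), and \(\Lambda_n\leq1\). It follows that \(\sum_iD_{J,i}^2\leq\E_*T_J^2\). As in \eqref{eq:drop}, we also have \(D_{J,i}^2\leq p^{|J|}\E_*T_J^2\). For \(i\notin J\), the product \(\xi_iD_{J,i}\) is a Hoeffding component with index set \(J\cup\{i\}\), and its two factors are independent. Each such set arises from \(|J|+1\) pairs. The second moment of the third term is therefore at most
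\[
\frac Cn\sum_J(|J|+1)\sum_{i\notin J}\E D_{J,i}^2
\leq\frac Cn\max_{j\geq0}\{(j+1)\min(1,np^j)\}\,\E T^2=O\Big(\frac{\log n}n\Big).
\]

Thus \(\E_*[TU]=(1-p)v_n+o_P(1)\). Moreover \(\E_*U=0\) and \(\E_*U^2\leq\Lambda_n\sum_i\xi_i^2=p(1-p)v_n+o_P(1)\). The Cauchy--Schwarz inequality now yields
\begin{equation}
\Var(T\mid\mathcal D_n)\geq\frac{v_n}{e-1}-o_P(1). \label{eq:cond}
\end{equation}

Let \(\bar T_n=B^{-1}\sum_{b=1}^BT_{n,b}\) and \(\hat s^2=B^{-1}\sum_{b=1}^B(T_{n,b}-\bar T_n)^2\), so that \(nS^2=\hat s^2+(T_{n,0}-\bar T_n)^2\). On the event \(\bar T_n^2\leq(q_B^2-1)\hat s^2\),
\[
|T_{n,0}|\leq\sqrt{q_B^2-1}\,\hat s+|T_{n,0}-\bar T_n|\leq q_B\sqrt n\,S,
\]
and the interval covers. For fixed \(B\), replacing the \(T_{n,b}\) by the corresponding copies of \(T\) changes \(\bar T_n\) and \(\hat s\) by \(o_P(1)\). The copies are conditionally i.i.d.\ with uniformly integrable squares. By truncation and Chebyshev's inequality, their sample mean and variance approach \(\E_*T\) and \(\Var(T\mid\mathcal D_n)\) in probability as \(B\to\infty\), uniformly in \(n\). Now \eqref{eq:floor} follows from \eqref{eq:cond} and the asymptotic normality of \(v_n^{-1/2}\E_*T\).

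Equality holds in the second example of Theorem~\ref{thm:app}(iii) with \(c=1-q^{-2}\). \qed

\section{Proof of Theorem 3}
\label{app:app}

We first determine what cross-validation selects. Put \(\lambda=1-1/V\) and \(\vartheta=1-e^{-\lambda}\). Let \(\nu_1,\nu_2,\dots\) be i.i.d.\ Poisson variables with mean \(\lambda\). Form a list consisting of \(\nu_1\) copies of the label 1, then \(\nu_2\) copies of the label 2, and so on. Let \(U_j\) be the proportion of label \(j\) among the first \(k\) entries, and define
\[
u_k=\E U_1,\qquad h_k=\E\sum_jU_j^2 .
\]
Then \(u_1=\vartheta\), \(h_1=1\), and \(0<h_k<1\) for \(k\geq2\).

\begin{lemma}
\label{lem:poisson}
For every \(k\geq1\), we have \(u_k\leq\vartheta h_k\).
\end{lemma}

\begin{proof}
Let \(\zeta,\zeta'\) be independent copies of \(\nu_1\) conditioned to be positive, and let \(\pi_j=P(\zeta=j)\). Put \(M_k=\E\min(\zeta,k)\) and \(F_k=k^2h_k\), with \(M_0=F_0=0\). Since \(ku_k=\vartheta M_k\), we must show that \(F_k\geq kM_k\). Conditioning on the first nonempty block of the list gives
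\[
F_k=\E\min(\zeta,k)^2+\E F_{(k-\zeta)_+}.
\]
By induction,
\[
F_k-kM_k\geq\E\big[(k-\zeta)_+\{\min(\zeta',k-\zeta)-\zeta\}\big].
\]
By symmetry, the event \(\zeta+\zeta'\leq k\) contributes \(\frac12\E[(\zeta-\zeta')^2;\,\zeta+\zeta'\leq k]\geq0\). With \(\psi(j)=jP(\zeta>j)/\pi_j\), the complementary event contributes
\[
\sum_{j=1}^{k-1}\pi_j\pi_{k-j}(k-2j)\psi(k-j)
=\frac12\sum_{j=1}^{k-1}\pi_j\pi_{k-j}(k-2j)\{\psi(k-j)-\psi(j)\}.
\]
This is nonnegative if \(\psi\) is nondecreasing. Expanding the exponential shows that
\[
\psi(j)=\lambda\int_0^1j(1-y)^je^{\lambda y}\,dy=\lambda\,\E\big[(1-X_j)e^{\lambda X_j}\big],
\]
where \(X_j\) is the minimum of \(j\) independent uniform variables on \([0,1]\). The function \((1-y)e^{\lambda y}\) is decreasing because \(\lambda\leq1\), and \(X_j\) is stochastically decreasing in \(j\).
\end{proof}

\begin{lemma}
\label{lem:cv}
For the discrete and stacked learners, \(\Pn|\hat H-H_\theta|\to0\) in probability. Here \(\theta=0\) on the original data, and on a bootstrap sample \(\theta\) is as in Theorem~\ref{thm:app}(ii).
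\end{lemma}

\begin{proof}
Almost surely, distinct observations have distinct distances from each \(W_i\). Put \(\tau^2=\E[g(W)\{1-g(W)\}]>0\).

\emph{Large \(k\).} Consider a training set consisting of all rows, or of all rows outside one fold. Let
\[
\mathcal E_i=\max_{k_0\leq k\leq K}|\hat g_k(W_i)-g(W_i)|\leq1 .
\]
We show that \(\lim_{k_0\to\infty}\limsup_n\E\mathcal E_i^2=0\). The point \(W_i\) lies in the support of \(W\) and \(K=o(n)\), so the distance to its \(K\)th nearest training row tends to zero in probability. By continuity of \(g\), it remains to bound the averages \(\bar e_k\) of \(A_j-g(W_j)\) over the \(k\) nearest rows.

In a bootstrap training set with \(N\) rows, let \(a_1,\dots,a_n\) be the counts. Let \(\tilde a_1,\dots,\tilde a_D\) be the positive counts in order of distance from \(W_i\). These are exchangeable given \(D\), and \(D^{-1}\leq N^{-2}\sum_ja_j^2\). Hence
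\[
\E\tilde a_1^4=\E\Big[D^{-1}\sum_ja_j^4\Big]\leq(n/N)^2\,\E a_1^6\leq C .
\]
Given the covariates and the draws, the variables \(A_j-g(W_j)\) are independent, centred and bounded by one. Therefore
\[
\E\bar e_k^4\leq3k^{-4}\,\E\Big(\sum_{j\leq k\wedge D}\tilde a_j^2\Big)^2\leq3Ck^{-2}.
\]
The same bound holds without ties. Summing over \(k\geq k_0\) proves the claim. Since \(\E N_i^2\leq2\), the average of the \(\mathcal E_i\) over bootstrap rows also tends to zero in the same iterated limit. In particular, the cross-validated score \(\mathrm{CV}(k)\) of \(\hat g_k\) satisfies
\begin{equation}
\lim_{k_0\to\infty}\limsup_{n\to\infty}\ \E\max_{k_0\leq k\leq K}|\mathrm{CV}(k)-\tau^2|=0. \label{eq:large}
\end{equation}

\emph{Fixed \(k\).} Take two rows in one validation fold of a bootstrap sample. Their indices are independent of the training draws and are distinct with probability tending to one, so we may call them 1 and 2. For fixed \(\ell\) and \(i=1,2\), consider the \(\ell\) original observations nearest to \(W_i\), starting with observation \(i\) itself. Their covariates converge almost surely to \(W_i\), so the two groups are eventually disjoint. The training counts in the two groups converge jointly to independent Poisson variables with mean \(\lambda\). The probability that a group contains fewer than \(k\) training rows vanishes as \(n\to\infty\) and then \(\ell\to\infty\).

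The two validation losses therefore converge jointly to independent copies of \((A_1'-\sum_jU_jA_j')^2\). Here, given \(W\), the \(A_j'\) are i.i.d.\ Bernoulli with mean \(g(W)\), and the \(U_j\) are independent of \(W\) and the \(A_j'\). The losses are bounded and exchangeable within the fold, so the variance of their average tends to zero. Thus, in probability,
\[
\mathrm{CV}(k)\to\tau^2(1-2u_k+h_k)\geq\tau^2\{1+(1-2\vartheta)h_k\}.
\]
The inequality is Lemma~\ref{lem:poisson}, and it is an equality for \(k=1\). Without ties, the same argument gives the limit \(\tau^2(1+1/k)\).

\emph{Selection.} We have \(\vartheta<1/2\) for \(V\leq3\) and \(\vartheta>1/2\) for \(V\geq4\). On the original data, and on a bootstrap sample with \(V\leq3\), every fixed \(k\) has a limiting score above \(\tau^2\). By \eqref{eq:large}, the selected \(k\) tends to infinity in probability. The bound for large \(k\), applied to the refit, then gives \(\Pn|\hat g-g|\to0\).

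On a bootstrap sample with \(V\geq4\), the limiting score for \(k=1\) is below \(\tau^2\), and it is below that of each \(k\geq2\) because \(h_k<1\). By \eqref{eq:large}, \(k=1\) is selected with probability tending to one. The refitted rule satisfies \(\hat g_1(W)=A\) on every row.

For the stacked learner, the bound for large \(k\) lets us replace \(\hat g_K\) by \(g\). By the argument for fixed \(k\), the score on a bootstrap sample converges for each \(\theta\) to
\[
\tau^2\{\vartheta(1-\theta)^2+(1-\vartheta)(1+\theta^2)\}=\tau^2(1-2\vartheta\theta+\theta^2).
\]
Without ties, it converges to \(\tau^2(1+\theta^2)\). The score is quadratic in \(\theta\), so the convergence is uniform, and the minimiser converges to \(\vartheta\) or 0, respectively.

In all cases \(\Pn|\hat g-\theta A-(1-\theta)g|\to0\) in probability for the stated \(\theta\). The lemma follows because \(\hat H\) is Lipschitz in \(\hat g\) and the truncation is inactive at the limit.
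\end{proof}

We now prove the theorem. Substituting \(\hat\beta-\beta=(\Pn xx^\top)^{-1}\Pn[x\varepsilon]\) into \eqref{eq:aipw} gives the identity
\begin{equation}
\hat\Psi-\Psi(P)=\Pn[\beta^\top\Delta-\Psi(P)]+\Pn[\hat\omega\varepsilon],\qquad
\hat\omega=\hat H+\Pn[\Delta-\hat Hx]^\top(\Pn xx^\top)^{-1}x. \label{eq:id}
\end{equation}
Let \(\Omega_n\) be the event that the smallest eigenvalue of \(\Pn xx^\top\) is at least half that of \(\E[xx^\top]\). Its probability tends to one. On \(\Omega_n\), the weights \(\hat\omega\) are uniformly bounded, and they do not depend on the outcomes.

\paragraph{Part (i).}
The first term in \eqref{eq:id} vanishes. Condition on the sequence \((W_i,A_i)_{i\geq1}\). For almost every such sequence, the bootstrap averages of \(xx^\top\), \(\Delta\) and \(H_0x\) converge in probability to their population means. Take
\[
\tilde T_n=1_{\Omega_n}n^{-1/2}\sum_iN_i\hat\omega_i\varepsilon_i,\qquad
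\phi_{n,i}(O_i)=\bar\omega_i\varepsilon_i,\qquad\bar\omega_i=\E_*[1_{\Omega_n}N_i\hat\omega_i].
\]
The \(\phi_{n,i}\) are uniformly bounded, and \(\E\tilde T_n^4\leq C\,\E(n^{-1}\sum_iN_i^2)^2=O(1)\). It remains to bound \(n^{-1}\sum_i\bar\omega_i^2\) from below.

If \(\E\Delta\neq0\), the identity \(\Pn[\hat\omega x]=\Pn\Delta\) gives \(n^{-1}\sum_i\bar\omega_ix_i\to\E\Delta\). If \(\E\Delta=0\), then \(\E[H_0x]=0\), so \(\Pn[\hat\omega H_0]=\Pn[\hat HH_0]+o_P(1)\). Since \(\hat HH_0\geq1\), bounded convergence gives \(\liminf_n n^{-1}\sum_i\bar\omega_iH_{0,i}\geq1\). In either case the Cauchy--Schwarz inequality gives the required lower bound. Thus \eqref{eq:floor} holds conditionally, and two applications of Fatou's lemma remove the conditioning.

\paragraph{Part (ii).}
By Lemma~\ref{lem:cv} and boundedness, \(\Pn(\hat\omega-\omega_\theta)^4\to0\) in probability. Given the covariates, treatments and resampling variables, \(\sqrt n\,\Pn[(\hat\omega-\omega_\theta)\varepsilon]\) has mean zero and variance at most
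\[
\frac Cn\sum_iN_i^2(\hat\omega_i-\omega_{\theta,i})^2
\leq C\Big(\frac1n\sum_iN_i^3\Big)^{1/2}\big\{\Pn(\hat\omega-\omega_\theta)^4\big\}^{1/2}=o_P(1).
\]
For the original data, take \(N_i=1\) and \(\theta=0\). Hence \eqref{eq:id} equals \(\Pn\phi_\theta+o_P(n^{-1/2})\), which is Condition L.

\paragraph{Part (iii).}
Here \(\Psi(P)=0\), \(\beta=0\), \(\Delta=0\) and \(\E[H_\theta x]=0\). Thus \(\phi_0=Y/c\) and \(\phi_1=Y\). By part (ii), \(G=cT_0\) and \(\sigma_*^2=c^2\Var(T_0)\), so the limiting coverage is \(C_B(q,1,c)\).

Averaging over distinct rows leaves \(\est\) unchanged. On a bootstrap sample, with probability tending to one, it gives
\[
\frac{\sum_i\delta_i(2A_i-1)(Y_i-\hat\beta W_i)}{\sum_i\delta_i}
=\frac1{np_n}\sum_i\delta_iY_i+o_P(n^{-1/2}),
\]
because \(\hat\beta=O_P(n^{-1/2})\) and \(\E[(2A-1)W]=0\). The variable \(\tilde T_n=p_n^{-1}n^{-1/2}\sum_i\delta_iY_i\) has bounded fourth moment and \(\E_*\tilde T_n=n^{-1/2}\sum_iY_i\). The assumptions of Theorem~\ref{thm:bag} therefore hold.

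The fraction of observations drawn in one given resample tends in probability to \(p=1-e^{-1}\), and the fraction drawn in both of two given resamples tends to \(p^2\). Conditionally on the draws, the multivariate Lindeberg theorem gives Condition N with
\[
\Var(T_0)=1/c,\qquad\Cov(T_0,T_1)=1,\qquad\Var(T_1)=c/p,\qquad\Cov(T_1,T_2)=c .
\]
Hence \(G=cT_0\) and \(\sigma_*^2=c(1-p)/p=r_0^2c^2\Var(T_0)\), and the limiting coverage is \(C_B(q,r_0,c)\). \qed

\end{document}
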